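\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Short Convergence Proofs for Data-driven Interventions in Quadratic Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulator who wants to influence a network game seldom knows its parameters. For quadratic games with best response dynamics, Chen and Monshizadeh showed that a stabilizing intervention protocol is obtained from any solution of certain linear matrix inequalities (LMIs) built from noise-free data. Convergence is global in the absence of a budget. With a budget, it holds on an ellipsoid, provided that the private cost coefficients equal one and the equilibrium intervention lies strictly within the budget. This note gives short, self-contained proofs of both theorems at full strength. Each stability LMI is evaluated at a single vector, built from an eigenvector in the first case and from one step of the closed loop in the second. No Schur complement, congruence transformation, auxiliary gain or sector lemma is needed. We also write down a solution of the LMIs for persistently exciting data and work out an exact example.
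\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etwork} games describe agents whose incentives are shaped by what their neighbors do \cite{ballester}. Their equilibria can be poor for the group, and a regulator may try to move them through taxes and subsidies \cite{galeotti}. The right amounts depend on utilities and network weights that the regulator may not know. This has motivated dynamic protocols, which correct the intervention in response to the observed actions \cite{shakarami}.

Chen and Monshizadeh \cite{chen} design such a protocol from a record of past actions and interventions. Their first theorem states that every solution of a data-based linear matrix inequality (LMI) yields a proportional-integral (PI) protocol that drives the best response dynamics to a prescribed profile. Their second theorem allows the intervention to saturate at a budget and certifies an ellipsoid of initial conditions. It assumes unit cost coefficients and an equilibrium intervention strictly within the budget.

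Both proofs import their central step. The first appeals to the proof of \cite[Thm.~3]{depersis}. The shortest version of that argument we know is in \cite[Thm.~17]{vanwaarde}, where a Schur complement produces a Lyapunov inequality and Lyapunov's theorem is then applied. The second appeals to the generalized sector condition \cite{gomes,tarbouriech} and to the proof of \cite[Thm.~1]{seuret}. On this route, one rewrites the saturation as a dead-zone, introduces an auxiliary gain and a polyhedron on which a sector inequality holds, and places the ellipsoid inside the polyhedron. The sector inequality is then merged with the expanded Lyapunov increment, and the outcome is converted to the stated LMI by a Schur complement, a congruence and a change of variables. The data-driven designs for saturated systems in \cite{breschi,porcari} follow the same pattern.

That route is a good way to discover the LMIs, but most of it is unnecessary for proving that they work. In this note, we take each LMI as it stands and evaluate it at one vector. Without a budget, the value is $1-|\mu|^2$, where $\mu$ is an arbitrary closed-loop eigenvalue. With a budget, the value is the decrease of a quadratic function over one step plus one scalar term per agent. This yields an estimate, valid at every state, from which the region of attraction can be read off. The protocols and the LMIs are those of \cite{chen}, and our contribution is the shorter argument. Testing an LMI on an eigenvector is a classical device, see \cite{chilali}, and the sign property of the saturation that we use is the one behind the sector condition of \cite{gomes}.

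Section~\ref{sec:problem} recalls the model. Section~\ref{sec:protocol} proves the theorem without a budget. Section~\ref{sec:budget} proves the theorem with a budget and then treats feasibility, on which neither proof depends. Section~\ref{sec:case} contains an example, and Section~\ref{sec:conclusion} concludes.

\textit{Notation and preliminaries}: We write $\col(\cdot)$ for vertical stacking, $\diag(\cdot)$ for a block diagonal matrix, $M_{(n)}$ for the $n$th row of $M$, and $*$ for a block determined by symmetry. The relation $M\succ0$ ($M\succeq0$) means that $M$ is symmetric and positive (semi)definite. A real $M\succ0$ satisfies $p^{\mathsf H}Mp>0$ for every nonzero complex $p$, where ${\mathsf H}$ denotes the conjugate transpose. The Euclidean norm is $|\cdot|$, and $\|p\|_M^2=p^\top Mp$. A matrix is Schur stable if its eigenvalues have modulus less than one. Its powers then decay geometrically, and this is the only fact from stability theory that we use.

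\section{Problem formulation}\label{sec:problem}
\subsection{Network games}
The setting is that of \cite{chen}. Agent $n\in\mathcal N=\{1,\dots,N\}$ picks an action $x_n\in\R$ and receives the utility
\begin{equation*}
-\tfrac12q_nx_n^2+x_n\Big(w_n\sum_{m\in\mathcal N}P_{nm}x_m+d_n+u_n\Big).
\end{equation*}
Here $q_n>0$ is a private cost coefficient, $P$ is a weighted adjacency matrix with zero diagonal, $w_n$ and $d_n$ are real parameters, and $u_n$ is set by the regulator. Let $Q=\diag(q_n)$ and $W=\diag(w_n)$, and stack the other quantities into $x,d,u\in\R^N$.

\subsection{Best response dynamics}
At every step, all agents simultaneously maximize their utilities against the current actions of the others. The first-order conditions give
\begin{equation}\label{eq:br}
Qx(k+1)=WPx(k)+d+u(k).
\end{equation}
These dynamics may be unstable.

\subsection{Target action profile}
Fix a target $x^*\in\R^N$. The only intervention that keeps \eqref{eq:br} at rest at $x^*$ is
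\begin{equation}\label{eq:ustar}
u^*=(Q-WP)x^*-d.
\end{equation}
In place of the parameters in this formula, the regulator holds a noise-free trajectory of \eqref{eq:br}, with interventions $u_d(0),\dots,u_d(T-1)$ and actions $x_d(0),\dots,x_d(T)$.

\begin{problem}
Use the recorded trajectory to construct a feedback protocol under which $x(k)\to x^*$.
\end{problem}

\section{Intervention protocol}\label{sec:protocol}
Let $\chi=\col(x,z)$ with $z\in\R^N$, and let $K=[K_x\;\;K_z]$. The PI protocol of \cite{chen} is
\begin{equation}\label{eq:pi}
z(k+1)=z(k)+x^*-x(k),\qquad u(k)=K\chi(k).
\end{equation}
The agents and the integrator together obey
\begin{equation}\label{eq:plant}
\chi(k+1)=A\chi(k)+Bu(k)+E,
\end{equation}
where
\begin{equation*}
A=\begin{bmatrix}Q^{-1}WP&0\\-I&I\end{bmatrix},\;
B=\begin{bmatrix}Q^{-1}\\0\end{bmatrix},\;
E=\begin{bmatrix}Q^{-1}d\\x^*\end{bmatrix}.
\end{equation*}
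From the record, form
\begin{align*}
v_d(t)&=u_d(t+1)-u_d(t),\\
\xi_d(t)&=\col\big(x_d(t+1)-x_d(t),\;x^*-x_d(t)\big),
\end{align*}
and let $V_0$, $\Xi_0$ and $\Xi_1$ have the columns $v_d(t)$, $\xi_d(t)$ and $\xi_d(t+1)$, respectively, for $t=0,\dots,T-2$. Then
\begin{equation}\label{eq:data}
\Xi_1=A\Xi_0+BV_0.
\end{equation}
Indeed, the upper block is the difference of two consecutive instances of \eqref{eq:br}, and the lower block holds identically.

\begin{theorem}[{\cite[Thm.~1]{chen}}]\label{thm:free}
Let $\Theta\in\R^{(T-1)\times2N}$ and $Y:=\Xi_0\Theta$ satisfy
\begin{equation}\label{eq:lmi}
\begin{bmatrix}Y&\Xi_1\Theta\\ *&Y\end{bmatrix}\succ0,
\end{equation}
and let $K=V_0\Theta Y^{-1}$. Then the closed loop \eqref{eq:pi}--\eqref{eq:plant} has a unique equilibrium $\chi^*$, which is globally exponentially stable. It has the form $\chi^*=\col(x^*,z^*)$ and satisfies $K\chi^*=u^*$.
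\end{theorem}

\begin{proof}
Multiplying \eqref{eq:data} by $\Theta$ gives
\begin{equation}\label{eq:key}
(A+BK)Y=\Xi_1\Theta.
\end{equation}
Let $\mu$ be an eigenvalue of $A+BK$. As $Y\succ0$, we can choose an eigenvector of the form $Yp$ with $p^{\mathsf H}Yp=1$. By \eqref{eq:key}, $p^{\mathsf H}\Xi_1\Theta p=\mu$, so \eqref{eq:lmi} evaluated at $\col(\mu p,-p)$ reads $1-|\mu|^2>0$. Thus $A+BK$ is Schur stable, and the closed loop has a unique, globally exponentially stable equilibrium. There, \eqref{eq:pi} forces $x=x^*$, and \eqref{eq:br} then forces $u=u^*$.
\end{proof}

\begin{remark}\label{rem:Kz}
In \cite{chen}, $K_z$ is assumed to be nonsingular in order to define $z^*$. This is automatic: if $K_z\zeta=0$, then $A+BK$ fixes $\col(0,\zeta)$, so $\zeta=0$. Hence $z^*=K_z^{-1}(u^*-K_xx^*)$, which is the equilibrium considered there.
\end{remark}

\section{Intervention with budget constraints}\label{sec:budget}
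Now every $u_n$ must stay in an interval $[u_{\min},u_{\max}]$. Let $\sat$ clip each entry of a vector to this interval, and replace \eqref{eq:pi} by
\begin{equation}\label{eq:pisat}
z(k+1)=z(k)+x^*-x(k),\quad u(k)=\sat(K\chi(k)).
\end{equation}
As in \cite{chen}, the target must be affordable with some margin.

\begin{assumption}\label{ass}
For every $n\in\mathcal N$,
\begin{equation*}
\rho_n:=\min\{u_n^*-u_{\min},\,u_{\max}-u_n^*\}>0.
\end{equation*}
\end{assumption}

The next theorem is stated in \cite{chen} with a strict inequality in \eqref{eq:lmirho} and with $Q=I$, so that $B=\col(I,0)$ is known to the regulator. The proof needs neither restriction.

\begin{theorem}[{cf.\ \cite[Thm.~2]{chen}}]\label{thm:budget}
Let Assumption~\ref{ass} hold. Let $\Theta\in\R^{(T-1)\times2N}$, $Y:=\Xi_0\Theta$, $Z\in\R^{N\times2N}$ and a diagonal $N\times N$ matrix $S\succ0$ satisfy
\begin{gather}
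L:=\begin{bmatrix}Y&*&*\\V_0\Theta+Z&2S&*\\\Xi_1\Theta&BS&Y\end{bmatrix}\succ0,\label{eq:lmisat}\\
\begin{bmatrix}Y&*\\Z_{(n)}&\rho_n^2\end{bmatrix}\succeq0\quad\text{for all }n\in\mathcal N.\label{eq:lmirho}
\end{gather}
Then \eqref{eq:lmi} holds. With $K$ and $\chi^*=\col(x^*,z^*)$ as in Theorem~\ref{thm:free}, the point $\chi^*$ is a locally exponentially stable equilibrium of the closed loop \eqref{eq:plant}, \eqref{eq:pisat}. Its region of attraction contains the forward invariant ellipsoid
\begin{equation*}
\mathcal R=\{\chi\mid\cV(\chi)\le1\},\qquad \cV(\chi):=\|\chi-\chi^*\|_{Y^{-1}}^2.
\end{equation*}
\end{theorem}

\begin{proof}
The four corner blocks of $L$, taken in reverse order, give \eqref{eq:lmi}. Take any state $\chi$, with intervention $u=\sat(K\chi)$ and successor $\chi^+$, and define $p$, $p_+$ and $\lambda$ by
\begin{equation*}
\chi-\chi^*=Yp,\quad \chi^+-\chi^*=Yp_+,\quad u-K\chi=S\lambda.
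\end{equation*}
Thus $\cV(\chi)=p^\top Yp$ and $\cV(\chi^+)=p_+^\top Yp_+$. Subtracting the equilibrium equations of Theorem~\ref{thm:free} and using \eqref{eq:key}, we get
\begin{equation*}
V_0\Theta p+S\lambda=u-u^*,\qquad \Xi_1\Theta p+BS\lambda=Yp_+.
\end{equation*}
Hence the value of $L$ at $y=\col(p,\lambda,-p_+)$ is
\begin{align}
y^\top Ly&=p^\top Yp+2\lambda^\top(V_0\Theta p+S\lambda+Zp)\notag\\
&\quad-2p_+^\top(\Xi_1\Theta p+BS\lambda)+p_+^\top Yp_+\notag\\
&=\cV(\chi)-\cV(\chi^+)+2\lambda^\top(u-u^*+Zp).\label{eq:identity}
\end{align}
Since $S$ is diagonal and positive, $\lambda_n>0$ forces $u_n=u_{\min}$, and $\lambda_n<0$ forces $u_n=u_{\max}$. This proves the first of the bounds
\begin{equation}\label{eq:scalar}
\lambda_n(u_n-u_n^*)\le-\rho_n|\lambda_n|,\quad |Z_{(n)}p|\le\rho_n\sqrt{\cV(\chi)},
\end{equation}
and the second is \eqref{eq:lmirho} evaluated at $\col(p,-Z_{(n)}p/\rho_n^2)$. Fix $\varepsilon\in(0,1)$ with $L\succeq\varepsilon\diag(Y,0,0)$. Then \eqref{eq:identity} and \eqref{eq:scalar} give
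\begin{multline}\label{eq:global}
\cV(\chi^+)\le(1-\varepsilon)\cV(\chi)\\
-2\Big(1-\sqrt{\cV(\chi)}\Big)\sum_{n\in\mathcal N}\rho_n|\lambda_n|.
\end{multline}
On $\mathcal R$ the subtracted term is nonnegative. By induction, $\cV(\chi(k))\le(1-\varepsilon)^k\cV(\chi(0))$ whenever $\chi(0)\in\mathcal R$. As $\mathcal R$ is a neighborhood of $\chi^*$, all the claims follow.
\end{proof}

\begin{remark}
The vector $y$ is annihilated by the last block row of $L$, because that row is the closed-loop equation. For this reason the single line \eqref{eq:identity} replaces the expansion of the Lyapunov increment, the Schur complement and the congruence in \cite{chen,seuret,porcari}. On $\mathcal R$, the bounds \eqref{eq:scalar} imply the sector inequality used in those works. They hold at every state, however, so no domain of validity has to be defined and no set inclusion has to be checked.
\end{remark}

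Both theorems are now proved, and we turn to the existence of solutions. The sequence $v_d$ is \emph{persistently exciting of order $\ell$} if the vectors $\col(v_d(t),\dots,v_d(t+\ell-1))$, $0\le t\le T-1-\ell$, span $\R^{N\ell}$. Each order implies the lower ones. In \cite[Rem.~1, Lem.~2]{chen}, feasibility is derived for order $2N+1$ from the fundamental lemma \cite{willems}. Order $N+2$ suffices, and a solution can be exhibited.

\begin{lemma}\label{lem}
If $v_d$ is persistently exciting of order $N+2$, then $\col(V_0,\Xi_0)$ has full row rank and \eqref{eq:lmi} is feasible. If Assumption~\ref{ass} holds as well, then \eqref{eq:lmisat}--\eqref{eq:lmirho} are jointly feasible with strict inequalities.
\end{lemma}

\begin{proof}
Let $e=x^*-x_d$, let $\sigma$ be the forward shift, and put $D(s)=sQ-WP$. Then $\xi_d=\col((1-\sigma)e,e)$ and, by \eqref{eq:br}, $v_d=(1-\sigma)D(\sigma)e$. Suppose that a nonzero row $[a\;\,b\;\,c]$, with three blocks of length $N$, annihilates $\col(V_0,\Xi_0)$. Then $\pi(\sigma)e(t)=0$ for $0\le t\le T-2$, where
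\begin{equation*}
\pi(s)=(1-s)\big(aD(s)+b\big)+c.
\end{equation*}
Consequently, for $0\le t\le T-N-3$,
\begin{equation*}
\pi(\sigma)\adj D(\sigma)\,v_d(t)=(1-\sigma)\det D(\sigma)\,\pi(\sigma)e(t)=0.
\end{equation*}
As $Q$ is nonsingular, neither $\pi$ nor $\det D$ is the zero polynomial. So $\pi\adj D$ is a nonzero polynomial row of degree at most $N+1$, contrary to the excitation hypothesis. This proves the rank claim.

Next, take the deadbeat gain $K_0=[-Q-WP\;\;\;Q]$ and set
\begin{equation*}
J:=A+BK_0=\begin{bmatrix}-I&I\\-I&I\end{bmatrix},\qquad
Y_0:=\begin{bmatrix}3I&2I\\2I&3I\end{bmatrix}\succ0.
\end{equation*}
Direct multiplication gives $JY_0=J$ and $Y_0=I+JY_0J^\top$. For any $\alpha>0$, the rank claim provides $\Theta$ with
\begin{equation}\label{eq:theta}
\Xi_0\Theta=\alpha Y_0,\qquad V_0\Theta=\alpha K_0Y_0,
\end{equation}
and then $\Xi_1\Theta=\alpha JY_0$ by \eqref{eq:data}. Choose $Z=-V_0\Theta$ and $S=\alpha Q^2$. The value of $L/\alpha$ at $\col(p,\lambda,r)$ is
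\begin{equation*}
\|p+J^\top r\|_{Y_0}^2+|r+\col(Q\lambda,0)|^2+|Q\lambda|^2,
\end{equation*}
which vanishes only at the origin. Thus \eqref{eq:lmisat} holds, and its corner blocks give \eqref{eq:lmi}. Finally, let $h_n^\top$ be the $n$th row of $K_0$. The value of the matrix in \eqref{eq:lmirho} at $\col(p,s)$ is
\begin{equation}\label{eq:sos}
\alpha\|p-sh_n\|_{Y_0}^2+s^2\big(\rho_n^2-\alpha\|h_n\|_{Y_0}^2\big).
\end{equation}
Under Assumption~\ref{ass}, this form is positive definite for all $n$ once $\alpha$ is small.
\end{proof}

\begin{remark}
The rank claim also follows from \cite[Thm.~1]{yu}, since $(A,B)$ is controllable and the minimal polynomial of $A$ has degree at most $N+1$. The elimination used above is in the spirit of \cite{willems,berberich}.
\end{remark}

\begin{remark}
The quantities $B$ and $\rho_n$ in Theorem~\ref{thm:budget} depend on the model, but both can be expressed through data. If $\col(V_0,\Xi_0)$ has full row rank, choose $\Psi$ with $V_0\Psi=I$ and $\Xi_0\Psi=0$. Then $B=\Xi_1\Psi$ by \eqref{eq:data}, which is the noise-free form of the representation in \cite{porcari}. The margins $\rho_n$ are determined by $u^*$, and any solution of \eqref{eq:lmi} gives
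\begin{equation*}
u^*=u_d(0)+V_0\Theta\big((\Xi_0-\Xi_1)\Theta\big)^{-1}\xi_d(0).
\end{equation*}
To see this, use Remark~\ref{rem:Kz} to pick $\chi=\col(x_d(0),z)$ with $K\chi=u_d(0)$. One step of the unconstrained loop gives $\xi_d(0)=\chi^+-\chi=(I-A-BK)(\chi^*-\chi)$. Now solve for $\chi^*-\chi$, multiply by $K$ and use \eqref{eq:key}. For a related observation in continuous time, see \cite[Rem.~2]{giessler}.
\end{remark}

\section{Case study}\label{sec:case}
The following duopoly can be checked by hand, and its budget is active inside $\mathcal R$. Let $Q=I$, $W=-2I$, $P=\big[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big]$ and $d=\col(12,12)$. The best response matrix has eigenvalues $\pm2$ and is therefore unstable. Take the target $x^*=\col(4,4)$ and the budget $[-8,8]$, so that $u^*=0$ and $\rho_1=\rho_2=8$.

Given any record for which $v_d$ is persistently exciting of order $4$, choose $\Theta$ by \eqref{eq:theta} with $\alpha=7$, and set $S=7I$ and $Z=-\frac45V_0\Theta$. The value of $L/7$ at $\col(p,\lambda,r)$ is
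\begin{multline*}
\big\|p+J^\top r+\tfrac15K_0^\top\lambda\big\|_{Y_0}^2\\
+\big|r+(B-\tfrac15JK_0^\top)\lambda\big|^2+\tfrac35|\lambda|^2,
\end{multline*}
so \eqref{eq:lmisat} holds. Moreover, $\|h_n\|_{Y_0}^2=14$ and $7\cdot\frac{16}{25}\cdot14<64$, so \eqref{eq:sos}, with $\frac45h_n$ in place of $h_n$, gives \eqref{eq:lmirho}.

The resulting gain is $K=[2P-I\;\;\;I]$, and $z^*=\col(-4,-4)$. Table~\ref{tab} lists a trajectory that starts in $\mathcal R$. The first subsidy is cut from $9$ to $8$. The function $\cV$ still decreases, as \eqref{eq:global} guarantees, and the equilibrium is reached in three steps.

\begin{table}[ht]
\centering
\caption{An exact trajectory with an active budget}\label{tab}
\begin{tabular}{c|ccccc}
$k$&$x$&$z$&$K\chi$&$u$&$35\,\cV$\\\hline
0&$(3,8)$&$(-4,-1)$&$(9,-3)$&$(8,-3)$&30\\
1&$(4,3)$&$(-3,-5)$&$(-1,0)$&$(-1,0)$&5\\
2&$(5,4)$&$(-3,-4)$&$(0,2)$&$(0,2)$&2\\
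3&$(4,4)$&$(-4,-4)$&$(0,0)$&$(0,0)$&0
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We have proved the two convergence theorems of \cite{chen} by evaluating their LMIs directly. An eigenvector settles the case without a budget. One closed-loop step and two scalar bounds settle the case with a budget, including the ellipsoidal estimate of the region of attraction. Like the original results, the argument relies on the exact identity \eqref{eq:data}, so noisy records and nonquadratic utilities lie outside its scope.

\end{document}
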